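# AN INTEGRAL TEST FOR THE WEIGHTED GLIVENKO-CANTELLI THEOREM AND EXACT STRONG LAWS FOR L-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma_n$ be the uniform empirical distribution function, and let $b(n,t)>0$ be nondecreasing in $n$ and in $t$. We give a necessary and sufficient condition for $n|\Gamma_n(t)-t|\le b(n,t)$ to hold almost surely for all large $n$ and all $0<t\le 1/2$. This determines the upper class sequences in the weighted Glivenko-Cantelli theorem, for every nondecreasing weight and every nondecreasing norming. As an application, we find the exact moment condition for the Marcinkiewicz-Zygmund law of order $1<p<2$ for L-statistics whose score function is locally bounded on $(0,1)$ and behaves like a nonzero multiple of $t^{-\gamma}$ at 0 and of $(1-t)^{-\varepsilon}$ at 1, where $\gamma,\varepsilon<1/p$.

*Key Words and Phrases:* Glivenko-Cantelli theorem, integral test, upper class, strong law, L-statistics.

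*AMS Subject Classification:* 60F15, 62G30.

## 1. Introduction.

For $1\le p<2$, the mean of $n$ i.i.d. variables with a finite $p$th moment differs from its expectation by $o(n^{(1-p)/p})$ almost surely. This is the Marcinkiewicz-Zygmund strong law. To carry it over to L-statistics, Bose (1996), following the method of Wellner (1977), gave sufficient conditions on a weight $h$ for

$$\rho_h(\Gamma_n,I):=\sup_{0<t<1}\frac{|\Gamma_n(t)-t|}{h(t)}=o(n^{(1-p)/p})\quad\text{almost surely.}\tag{1}$$

Our aim is to describe all almost sure upper bounds for such suprema, for monotone weights and normings.

Earlier results fix the rate, or fix the weight, or determine the bound only to first order.

- For $1\le p<2$, Theorem 7.3 of Andersen, Giné and Zinn (1988) shows that (1) is equivalent to $\int h^{-p}<\infty$; see also Zähle (2014). James (1975) characterized the weights, within a regular class, that obey the law of the iterated logarithm.
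- Chung (1949) found the exact integral test for $h=1$. Csáki (1975), Shorack and Wellner (1978) and Mason (1981) gave series criteria for powers of $t$ or of $t(1-t)$. Kiefer (1972) and Einmahl and Mason (1988) studied shrinking neighbourhoods of 0.
- Einmahl and Li (2008) bound, and often identify, the upper limit of normed sums in a separable Banach space for regular normings. An upper limit does not say whether the critical boundary itself is crossed.

Theorem 1 decides this for every boundary that is nondecreasing in the sample size and in $t\le 1/2$. The boundary need not be the product of a norming and a weight. One integral covers the Gaussian range, the Poisson range and the transition between them. We know of no earlier test of this kind for a general weight.

For L-statistics, the ordinary strong law is treated by van Zwet (1980), Mason (1982) and Norvaiša (1994). The general rate theorems of Bose (1996, Theorem 2) and Zähle (2014, Theorem 3.4) use a weighted supremum, and need moments of higher order than is necessary. Bose avoids this loss for certain bounded scores by a separate argument. Using a boundary that is not a product, we obtain in Section 3 the exact moment condition for $1<p<2$ and for scores of power type, bounded or not, with singularities of order less than $1/p$.

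## 2. An Integral Test for the Glivenko-Cantelli Theorem.

Let $(\xi_i,\ i\ge1)$ be i.i.d. uniform on $(0,1)$, and let $\Gamma_n$ be the empirical distribution function of the first $n$. Put $N_n(t)=n\Gamma_n(t)$ and $S_n(t)=N_n(t)-nt$.

A *boundary* is a function $b(n,t)>0$, for $n\ge1$ and $0<t\le1/2$, that is nondecreasing in each variable. It is *crossed at time $n$* if $|S_n(t)|>b(n,t)$ for some $t\le1/2$.

**THEOREM 1.** *Let $b$ be a boundary, and consider the following conditions.*

(A1) *For all large $n$, $b(n,t)\ge nt$ whenever $0<t\le 1/(4n)$.*

(A2) $\displaystyle\sum_{n=1}^\infty\frac1n\int_0^{1/2}\Big(1+\frac{b(n,t)^2}{nt+b(n,t)}\Big)^2P\big(S_n(t)>b(n,t)\big)\,\frac{dt}t<\infty.$

*If both hold, then almost surely $b$ is crossed only finitely often. If either fails, then almost surely $b$ is crossed infinitely often.* □

The convergence half uses the familiar reverse martingale structure of $\Gamma_n(t)/t$ (see Shorack and Wellner (1986)) and the iteration of Doob's inequality due to Cairoli (1970). The divergence half is a second moment argument, as in Erdős (1942). Its main ingredient is Lemma 3, which combines Cramér's change of measure with a Hellinger affinity to treat all ranges at once.

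Below, $c$ and $C$ are positive constants that may change from line to line. In the lemmas they are absolute. For $z=(n,t)$ with $t\le1/2$, write $\mu=nt$, $N=N_n(t)$, $S=S_n(t)$ and $p_m=P(N=m)$. For $x>0$ put

$$v=v(x)=\frac{x^2}{\mu+x},\qquad \ell=\frac xv=\frac{\mu+x}{x},\qquad M=\lfloor\mu+x\rfloor+1,\qquad A=\{S>x\}=\{N\ge M\}.$$

The function $v$ increases in $x$ and decreases in $\mu$. Also $v\le x$, $v(2x)\le4v(x)$ and $\mu+x=v\ell^2$. For $-\mu\le x\le n-\mu$, the binomial rate function is

$$\Lambda(x)=(\mu+x)\log\frac{\mu+x}{\mu}+(n-\mu-x)\log\frac{n-\mu-x}{n-\mu}=x^2\int_0^1\frac{n(1-s)\,ds}{(\mu+sx)(n-\mu-sx)}.\tag{2}$$

Call $(z,x)$ *admissible* if $1/2\le x\le n/50$ and one of the following holds:

$$\text{(P)}\quad x\ge2\mu;\qquad\qquad\text{(G)}\quad x<2\mu\ \text{ and }\ v\ge10.$$

Then $v\ge1/3$, and in case (P) we have $M\le6v$. Increasing $x$ up to $n/50$ preserves admissibility.

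**Lemma 1.**

(a) *For $x>0$ and integers $k\ge0$, $P(\pm S>x+k)\le e^{-k/\ell}P(\pm S>x)$.*

(b) *For $x>0$, $P(S>x)\le2\mu e^{-v/2}$. Hence $(1+v)^2P(S>x)\le C\mu e^{-v/4}$.*

(c) *If $\mu+y$ is an integer, $0<y\le n/8$ and $v(y)\ge1/3$, then $P(S\ge y)\asymp v(y)^{-1/2}e^{-\Lambda(y)}$.*

(d) *Let $(z,x)$ be admissible, in case (G). Then $P(A)\asymp v^{-1/2}e^{-\Lambda(x)}$. If $n'/n$, $t'/t$ and $x'/x$ lie in $[1-1/v,1]$, then $P(|S_{n'}(t')|\ge x')\le CP(A)$.*

**Proof.** We have
$$\frac{p_{m+1}}{p_m}=\frac{\mu}{m+1}\cdot\frac{n-m}{n-\mu}.$$
Hence $p_{m+1}/p_m\le1-1/\ell$ for $m\ge\mu+x$, and $p_{m-1}/p_m\le m/\mu\le1-1/\ell$ for $m\le\mu-x$. This gives (a).

Part (b) follows from Bernstein's inequality if $\mu\ge1/2$. If $\mu<1/2$, it follows from $P(N\ge M)\le\mu^M\le2\mu2^{-M}$ and $M\ge v$.

For (c), let $m_0=\mu+y$ and $\ell=\ell(y)$. By Stirling's formula, $p_{m_0}\asymp m_0^{-1/2}e^{-\Lambda(y)}$. Since $\ell m_0^{-1/2}=v(y)^{-1/2}$, it suffices to show that $P(S\ge y)\asymp\ell p_{m_0}$. The upper bound follows from the ratio bound above. The lower bound is trivial if $\ell<44$. Otherwise use $\mu\ge m_0/2$, $y\ge1/3$ and $\ell\le3y$ to get
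$$p_{m+1}/p_m\ge1-7y/\mu-8y/n\ge1-22/\ell\qquad(m_0\le m\le m_0+\ell).$$
So the first $\lfloor\ell/44\rfloor+1$ terms of the tail are each at least $p_{m_0}/2$.

For (d), formula (2) gives $\Lambda(x)\le Cv$. It also shows that changing $n,t,x$ by relative amounts $O(1/v)$, as in the statement, changes $\Lambda$ by a relative amount $O(1/v)$. So $\Lambda$ changes by $O(1)$, while $v$ changes by a bounded factor. Rounding $\mu+x$ up to an integer is such a change, because $1/x\le1/v$. With (c), this proves the first assertion and the bound for the upper tail.

For the lower tail it now suffices to prove
$$P(S\le-x)\le Cv^{-1/2}e^{-\Lambda(x)}\tag{3}$$
when $0<x\le\min(\mu,n/10)$ and $\mu-x$ is an integer. By (2),
$$\Lambda(-x)-\Lambda(x)=x^2\int_0^1\frac{2s(1-s)\,xn(n-2\mu)\,ds}{(\mu^2-s^2x^2)((n-\mu)^2-s^2x^2)}\ge0.$$
If $x\le\mu/2$, then $P(S\le-x)\le\ell p_{\mu-x}\le C\ell\mu^{-1/2}e^{-\Lambda(-x)}$, which gives (3). If $x>\mu/2$, then $n-2\mu\ge n/2$, so the difference above is at least $x^3/(6\mu^2)\ge v/12$. Now (3) follows from Chernoff's bound $P(S\le-x)\le e^{-\Lambda(-x)}$. □

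We shall use the following *thinning property* of the points $(i,\xi_i)$. Let $R=\{1,\dots,n\}\times(0,t]$, and let $R'\subset R$ be a product set occupying a fraction $\kappa$ of its area. Given that $R$ contains exactly $k\ge M$ points, choose $M$ of them at random, and let $T$ be the number of these outside $R'$. Their indices are sampled without replacement, and their second coordinates are independent and uniform. Therefore, conditionally,

$$ET=(1-\kappa)M,\qquad \operatorname{Var}T\le(1-\kappa)M.\tag{4}$$

**Lemma 2.** *Let $(z,x)$ be admissible and $\delta=1/(100v)$. Let $G(z,x)$ be the event that $|S_m(s)|>x$ for some $n\le m\le(1+\delta)n$ and $t\le s\le(1+\delta)t$. Then $P(G(z,x))\le CP(A)$.*

**Proof.** In case (P) we have $ms\le2\mu\le x$, so only upward deviations can occur. They force at least $M$ points into $\{i\le(1+\delta)n\}\times(0,(1+\delta)t]$. Given this, (4) shows that $A$ has probability at least $1-2\delta M\ge1/2$.

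In case (G), put $x'=(1-3\delta)x$ and $\psi(r)=(\mu|r-1|-x')_+$. This function is convex. On $G(z,x)$ we have $\psi(\Gamma_m(s)/s)\ge\delta x=\ell/100$ for some $m\ge n$ and $s\ge t$.

Now $\sup_{s\ge t}\psi(\Gamma_m(s)/s)$ is a reverse submartingale in $m$, and $\Gamma_n(s)/s$ is a reverse martingale in $s$. Two applications of Doob's $L^2$ inequality, followed by Lemma 1(a) and (d), give
$$P(G(z,x))\le C\ell^{-2}E(|S|-x')_+^2\le CP(|S|>x')\le CP(A).\qquad\square$$

In the next lemma and later, primes refer to a second pair $(z',x')$, and
$$D=D(z,z')=|\log(n/n')|+|\log(t/t')|.$$

**Lemma 3.** *If $(z,x)$ and $(z',x')$ are admissible, then*
$$P(A\cap A')\le C\sqrt{P(A)P(A')}\,\exp\{-c(v+v')\min(D,1)\}.$$

**Proof.** Put $y=M-\mu$ and $a=M/n$. Then $y\le n/8$ and $a\le5/8$. For $i\le n$, let $f_i$ be the density equal to $a/t$ on $(0,t]$ and to $(1-a)/(1-t)$ on $(t,1)$. For $i>n$, let $f_i=1$. Then $f_i\ge1/4$, and
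$$Z:=\prod_i f_i(\xi_i)=e^{\Lambda(y)+\theta(N-M)},\qquad e^\theta=\frac{a(1-t)}{t(1-a)}\ge\frac M\mu.$$
Let $H=E\sqrt{ZZ'}$ and $dQ=H^{-1}\sqrt{ZZ'}\,dP$. Then
$$P(A\cap A')=He^{-(\Lambda(y)+\Lambda'(y'))/2}\,E_Q\big[e^{-\theta(N-M)/2-\theta'(N'-M')/2};\,A\cap A'\big].\tag{5}$$

Under $Q$ the $\xi_i$ are independent, with densities at least $1/4$. So $N$ is a sum of independent indicators, each of which vanishes with probability at least $1/8$. Thus $E_QN/8\le\operatorname{Var}_QN\le E_QN$. We claim that
$$Q(N=m)\le CM^{-1/2}\qquad(m\ge M).$$
If $E_QN\le M/2$, this follows from Chebyshev's inequality. Otherwise it follows by Fourier inversion from $|E_Qe^{iuN}|\le\exp(-2\operatorname{Var}_QN\,\sin^2(u/2))$.

Since $1-e^{-\theta/2}\ge y/(2M)$, the expectation in (5) is at most $C\sqrt M/y=Cv(y)^{-1/2}$. By symmetry it is also at most $Cv'(y')^{-1/2}$. Taking the geometric mean of these bounds and using Lemma 1(c), we get
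$$P(A\cap A')\le CH\sqrt{P(A)P(A')}.$$

It remains to bound $H$. For $i\le n$, the function $\sqrt{f_i}$ is a constant plus $\beta1_{(0,t]}$, where $\beta\ge\sqrt{M/\mu}-1$. Therefore
$$-2\log H\ge\sum_i\int_0^1\big(\sqrt{f_i}-\sqrt{f_i'}\big)^2\ge\operatorname{Var}(\beta N-\beta'N').$$
Here $\operatorname{Var}(\beta N)\ge\frac12(\sqrt M-\sqrt\mu)^2\ge v/8$. Also
$$\operatorname{Cov}(N,N')=\min(n,n')\min(t,t')(1-\max(t,t')),$$
so the correlation of $N$ and $N'$ is at most $e^{-D/2}$. Hence $-2\log H\ge(1-e^{-D/2})(v+v')/8$. □

**Lemma 4.** *Let $(z,x)$ be admissible and $\delta=1/(100v)$. Let $N^\circ$ be the number of points $(i,\xi_i)$ in $R_z=\{i:\delta n<i\le n\}\times(\delta t,t]$. There is an event $B$ of the form $\{N^\circ\ge k\}$ such that $P(B)\le CP(A)$ and $P(A\cap B)\ge P(A)/2$.*

**Proof.** The rectangle $R_z$ occupies a fraction $\kappa\ge1-2\delta$ of $\{1,\dots,n\}\times(0,t]$.

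In case (P), take $B=\{N^\circ\ge M\}\subset A$. By (4), $P(B\mid A)\ge1-2\delta M\ge1/2$.

In case (G), take $B=\{N^\circ-\kappa\mu\ge x-\ell\}$. Since $x-\ell=(1-1/v)x$, Lemma 1(d) gives $P(B)\le CP(A)$. On $A$ we have $N^\circ\ge M-T$. By (4), given $N$, the variable $M-T-\kappa\mu$ has mean at least $\kappa x\ge x-\ell/50$ and variance at most $2\delta M\le\ell^2/25$. Chebyshev's inequality gives $P(B\mid A)\ge1/2$. □

**Proof of Theorem 1.** Let $\nu$ be the measure $n^{-1}t^{-1}dt$ on $\{1,2,\dots\}\times(0,1/2]$. By the Hewitt-Savage law, the probability of infinitely many crossings is 0 or 1.

*Step 1: reduction to admissible boundaries.* If $nt\le1/4$, then $|S_n(t)|\ge nt$ always. So if (A1) fails, $b$ is surely crossed infinitely often. From now on assume (A1).

For each $K$, the Poisson and central limit theorems, applied along subsequences, give
$$\liminf_{n\to\infty}\ \inf_{1/(16n)\le t\le1/2}P(S_n(t)>K\sqrt{nt})>0.\tag{6}$$
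Suppose that for some $K$ and infinitely many $n$ there is $t_n\in[1/(4n),1/2]$ with $b(n,t_n)\le K\sqrt{nt_n}$. By (6), infinitely many crossings occur with positive probability, hence almost surely. Moreover $b(m,s)\le2K\sqrt{ms}$ on $[n/2,n]\times[t_n/2,t_n]$, so (6) shows that (A2) fails. The theorem holds in this case. We may therefore assume that
$$\inf_{1/(4n)\le t\le1/2}b(n,t)/\sqrt{nt}\to\infty.\tag{7}$$

For large $n$, the inequality $b<1/2$ now forces $nt<1/4$. At such points, by (A1), the four events $\{S>b\}$, $\{|S|>b\}$, $\{S>1/2\}$ and $\{|S|>1/2\}$ all equal $\{N\ge1\}$. So replacing $b$ by $\max(b,1/2)$ affects neither the crossings at large times nor (A2).

Next replace $b$ by $\min(b,n/100)$. By the Glivenko-Cantelli theorem, this almost surely affects only finitely many crossings. By Lemma 1(b), the set where $b$ is changed contributes a finite amount to (A2), both before and after the change, since $v\ge cn$ there.

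The new $b$ is a boundary and satisfies (7). Hence, for some $n_0$, the pair $(z,b(z))$ is admissible and $b(z)\le n/100$ whenever $n\ge n_0$. Restrict $\nu$ to $n\ge n_0$. Write $v_z$, $A_z$ and $B_z$ for the objects attached to $(z,b(z))$. Since $v_z\ge1/3$, condition (A2) says that
$$\int v_z^2P(A_z)\,d\nu<\infty.\tag{8}$$

*Step 2: convergence.* Assume (8). For each $z$, and each $k\ge0$ such that $x_k=2^kb(z)\le n/50$, let $v_{z,k}=x_k^2/(\mu+x_k)\le4^kv_z$. Put
$$Y=\int\sum_kv_{z,k}^2\,1_{G(z,x_k)}\,d\nu(z).$$
By Lemma 2 and Lemma 1(a),
$$P(G(z,x_k))\le Ce^{-(2^k-1)v_z}P(A_z).$$
Since $\sum_k16^ke^{-(2^k-1)/3}<\infty$, we get $EY<\infty$.

Suppose that $|S_{n'}(t')|>b(z')$, where $n'\ge2n_0$. Put $\delta'=1/(200v_{z'})$, and consider the points $z$ with
$$n'/(1+\delta')\le n\le n',\qquad t'/(1+\delta')\le t\le t'.$$
They form a set of $\nu$-measure at least $cv_{z'}^{-2}$. For such a point, $b(z)\le b(z')\le n/50$ and $\mu\le\mu'\le2\mu$. Choose $k$ with $x_k\le b(z')<2x_k$. Then
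$$v_{z'}/4\le v_{z,k}\le2v_{z'}.$$
The upper bound shows that $G(z,x_k)$ occurs. The lower bound then shows that the part of $Y$ coming from $n\ge n'/2$ is at least $c$. Infinitely many crossings would therefore make $Y$ infinite, so they have probability 0.

*Step 3: divergence.* Assume that (8) fails, and fix $n_1\ge n_0$. Restrict $\nu$ to $n_1\le n\le n_2$, with $n_2$ so large that
$$W:=\int v_z^2P(A_z)\,d\nu\ge1.$$
By Lemma 1(b), $W$ is finite. Let $Y=\int v_z^21_{A_z\cap B_z}\,d\nu$. By Lemma 4, $EY\ge W/2$.

If $R_z$ and $R_{z'}$ are disjoint, their counts are negatively associated. Indeed, for each $i$ at most one of the two indicators equals 1, and different $i$ are independent (Joag-Dev and Proschan (1983)). In this case
$$P(B_z\cap B_{z'})\le P(B_z)P(B_{z'})\le CP(A_z)P(A_{z'}).$$
For the other pairs we use Lemma 3. With $F(z)=v_z\sqrt{P(A_z)}$, this gives
$$EY^2\le CW^2+C\iint k(z,z')F(z)F(z')\,d\nu\,d\nu,$$
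where, writing $v=v_z$ and $v'=v_{z'}$,
$$k(z,z')=vv'e^{-c(v+v')\min(D,1)}\,1\{R_z\cap R_{z'}\ne\emptyset\}.$$

We claim that $\int k(z,z')\,d\nu(z')\le C$ for every $z$. Note that $\nu\{z':D\le r\}\le Cr^2$ for $r\ge1/n$.

- If $D>1$ and the rectangles meet, then $n/n'$, $t/t'$ and their reciprocals are at most $100\max(v,v')$. So $\max(v,v')\ge e^{D/2}/100$, and $k\le Ce^{-D}$. This range contributes at most $C$.
- If $D\le1/n$, then $v,v'\le n$, so $k\le n^2$. This range also contributes at most $C$.
- If $r<D\le\min(2r,1)$, where $r=2^j/n$ and $j\ge0$, then $k\le Cvr^{-1}e^{-cvr}$. This range contributes at most $Cvre^{-cvr}$, and the sum over $j$ is at most $C$.

This proves the claim. Since $k$ is symmetric and $2F(z)F(z')\le F(z)^2+F(z')^2$, we obtain $EY^2\le CW^2+CW$. Hence
$$P(Y>0)\ge(EY)^2/EY^2\ge c.$$
So a crossing occurs at some time $n\ge n_1$ with probability at least $c$, whatever $n_1$ is. Infinitely many crossings therefore have positive probability, and hence probability 1. □

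We now return to (1). A *weight* is a positive function $h$ on $(0,1)$ that is nondecreasing on $(0,1/2]$ and satisfies $h(t)\ge h(1-t)$ for $t>1/2$. This includes every member of Bose's classes $\mathcal H^+$ and $\mathcal H$ that is positive on $(0,1)$.

**Corollary 1.** *Let $h$ be a weight, and let $(a_n)$ be positive and nondecreasing.*

(i) *$P(n\rho_h(\Gamma_n,I)>a_n\text{ i.o.})$ is 0 if $b(n,t)=a_nh(t)$ satisfies (A1) and (A2), and is 1 otherwise.*

(ii) *Suppose that $a_n=\lambda_n\sqrt n$ with $\lambda_n$ nondecreasing, and put $\phi_n(t)=\lambda_nh(t)/\sqrt{t(1-t)}$. Then this probability is 0 if and only if the following three conditions hold.*

(B1) *For all large $n$, $a_nh(t)\ge nt$ whenever $0<t\le1/(4n)$.*

(B2) $\displaystyle\sum_{n\ge2}\frac1n\int_{1/n}^{1/2}(1+\phi_n(t))^3e^{-\phi_n(t)^2/2}\,\frac{dt}t<\infty.$

(B3) $\displaystyle\sum_nP\big(\xi_1\le1/2,\ a_nh(\xi_1)\le1\big)<\infty.$

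**Proof.** If $|S_n(t)|>a_nh(t)$ for some $t>1/2$, then the reflected sample $(1-\xi_i)$ crosses $b$ just to the left of $1-t$. So (i) follows from Theorem 1.

For (ii), suppose first that (B3) fails. Since $a_{\lfloor n/16\rfloor}\le a_n/4$, the series also diverges with $1/4$ in place of the bound 1. By the Borel-Cantelli lemma, almost surely $\xi_n\le1/2$ and $a_nh(\xi_n)\le1/4$ for infinitely many $n$. As $S_n$ jumps by 1 at $\xi_n$, the boundary is crossed at each such time.

Now assume (B3). It says that $\tau(t)=\min\{n:a_nh(t)>1\}$ is integrable on $(0,1/2]$. We must show that (A2) and (B2) are equivalent. Put $u=n/\tau(t)$ and $v=v(b)$. By Lemma 1(b) and the inequality $\phi_n^2\ge v$, both $\nu$-integrands are at most $C\mu e^{-v/4}$. For any fixed $u_0$, the set where $u\le u_0$ or $v\ge u^{1/8}$ thus contributes at most $C\int\tau<\infty$ to each integral.

On the remaining set, $b>u^{1/2}$ and $v<b^{1/4}$. If $u_0$ is large, it follows that $\mu\ge b^{7/4}/2$. Hence $\mu$ is large, $b\le\min(\mu,n/50)$, and $1+v\asymp(1+\phi_n)^2$. By (2),
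$$\Lambda(b)=\phi_n^2/2+O(b^3/\mu^2)=\phi_n^2/2+O(1).$$
Lemma 1(d) for $v\ge10$, and the Berry-Esseen theorem for $v<10$, give $P(S>b)\asymp(1+\phi_n)^{-1}e^{-\phi_n^2/2}$. So the two integrands are comparable on this set. □

**Example 1.** Let $1\le p<2$ and $a_n=\lambda n^{1/p}$. Then (B3) says that $\int_0^{1/2}h^{-p}<\infty$. This implies $h(t)/t^{1/p}\to\infty$ as $t\to0$, and so (B1). It also implies (B2), because $(1+\phi)^3e^{-\phi^2/2}\le C\phi^{-p}$ and
$$\sum_{n\ge1/t}n^{-1}\phi_n(t)^{-p}\le Ct\,h(t)^{-p}.$$
As $\lambda>0$ is arbitrary, we recover the criterion of Andersen, Giné and Zinn for (1). □

**Example 2.** Let $h$ be a weight with $h(t)\ge ct^\alpha$ on $(0,1/2]$ for some $0\le\alpha<1/2$. Put $\sigma^2(t)=t(1-t)/h(t)^2$. Suppose that
$$\sigma^2(t_0)-\sigma^2(t)\asymp|t-t_0|^\beta\quad\text{on }(0,1/2]$$
for some $t_0\in(0,1/2]$ and $\beta>0$, and let $\lambda_n\uparrow\infty$. Then (B1) and (B3) hold. Laplace's method applied to (B2) shows that $\sqrt n\,\rho_h(\Gamma_n,I)\le\lambda_n$ eventually, almost surely, if and only if
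$$\sum_nn^{-1}\lambda_n^{3-2/\beta}\exp\{-\lambda_n^2/(2\sigma^2(t_0))\}<\infty.$$
In particular, $\lambda_n^2=\sigma^2(t_0)(2\log\log n+d\log\log\log n)$ gives an eventual bound exactly when $d>5-2/\beta$.

For $h(t)=t^\alpha$ we have $t_0=(1-2\alpha)/(2-2\alpha)$ and $\beta=2$. The case $\alpha=0$ is Chung's test. □

The next consequence uses a boundary that is not a product.

**Corollary 2.** *Let $\tau\ge1$ be nonincreasing and integrable on $(0,1/2]$. Let $\theta>0$ and $u=n/\tau(t)$. Almost surely, for all large $n$ and all $t\le1/2$,*
$$N_n(t)=0\ \text{ if }u<1,\qquad|S_n(t)|\le(1+\sqrt{nt})\,u^\theta\ \text{ if }u\ge1.$$
*The same holds for the left limits $N_n(t-)$ and $S_n(t-)$.*

**Proof.** We have $\sum_iP(\xi_i\le1/2,\ \tau(\xi_i)>i)<\infty$. So for large $n$, every $\xi_i\le1/2$ with $i\le n$ satisfies $\tau(\xi_i)\le n$. This gives the first assertion.

The boundary $b=(1+\sqrt{nt})\max(u,1)^\theta$ satisfies (A1), and $v(b)\ge\frac12\max(u,1)^\theta$. By Lemma 1(b), the sum in (A2) is at most $C\int\tau$. So Theorem 1 gives the second assertion. The statement for left limits follows by monotonicity of $N_n$ and $b$. □

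## 3. Exact Strong Laws for L-Statistics.

Let $\xi_{n1}\le\dots\le\xi_{nn}$ be the order statistics. Let $g_n$ be left continuous on $(0,1)$ and of bounded variation on compact subintervals, and let $J_n$ be integrable on $(0,1)$. Put
$$L_n=n^{-1}\sum_{i=1}^nc_{ni}g_n(\xi_{ni}),\qquad c_{ni}=n\int_{(i-1)/n}^{i/n}J_n(t)\,dt,\qquad\mu_n=\int_0^1g_nJ_n\,dt.$$
Any array $(c_{ni})$ arises in this way from step functions $J_n$.

Fix $1<p<2$ and real numbers $\gamma,\varepsilon<1/p$. Define $r,s>0$ by
$$1/r=1/p-\gamma,\qquad1/s=1/p-\varepsilon.$$
Consider the following conditions.

(C1) $|J_n(t)|\le Ct^{-\gamma}(1-t)^{-\varepsilon}$ for all $n$ and $t$.

(C2) $\int_0^{1/2}(G_0^r+G_1^s)\,dt<\infty$, where
$$G_0(t)=\sup_n\int_{[t,1/2]}|dg_n|,\qquad G_1(t)=\sup_n\int_{[1/2,1-t]}|dg_n|.$$

For a fixed nondecreasing $g_n=g$, condition (C2) says that $\int_0^{1/2}|g|^r+\int_{1/2}^1|g|^s<\infty$.

**THEOREM 2.** *Let $1<p<2$ and $\gamma,\varepsilon<1/p$.*

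(a) *Under (C1) and (C2), $\mu_n$ is finite and $L_n-\mu_n=o(n^{(1-p)/p})$ almost surely.*

(b) *Let $g_n=g$ be nondecreasing, and let $(c_{ni})$ be any array with $|c_{n1}|\ge cn^\gamma$ for all large $n$. If $\int_0^{1/2}|g|^r=\infty$, then for any constants $d_n$,*
$$\limsup_{n\to\infty}n^{1-1/p}|L_n-d_n|=\infty\quad\text{almost surely.}$$
*The same conclusion holds if instead $|c_{nn}|\ge cn^\varepsilon$ for all large $n$ and $\int_{1/2}^1|g|^s=\infty$.* □

**Proof.** (a) By monotonicity and (C2), $G_0(t)\le Ct^{-1/r}$ and $G_1(t)\le Ct^{-1/s}$. Since $1/p<1$, the function $g_nJ_n$ is integrable. With $K_n(t)=\int_0^tJ_n$, Fubini's theorem gives the usual representation
$$L_n-\mu_n=-\int_{(0,1)}[K_n(\Gamma_n(t))-K_n(t)]\,dg_n(t).$$
We treat $t\le1/2$. The other half follows by reflection, using the left limits in Corollary 2.

Put $\kappa=1-\gamma$. Since $1<p<2$,
$$(\kappa-\tfrac12)_+<1/r<\kappa.$$
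Choose $\theta>0$ so small that $\beta:=(\kappa-\frac12)_++\theta\max(\kappa,1)<1/r$. Choose a nonincreasing integrable function $\tau\ge1+G_0^r$ such that $(1+G_0^r)/\tau\to0$ as $t\to0$.

Almost surely $\Gamma_n(1/2)\le3/4$ for large $n$. Then (C1) gives
$$n^{1-1/p}|K_n(\Gamma_n(t))-K_n(t)|\le Cn^{-1/r}|N_n(t)^\kappa-(nt)^\kappa|.$$
Apply Corollary 2. Since $t\tau(t)$ is bounded, $nt\le Cu$. There are three cases.

- If $u<1$, then $N_n(t)=0$, so $|N_n(t)^\kappa-(nt)^\kappa|\le Cu^\kappa$.
- If $u\ge1$ and $nt\le1$, then $N_n(t)\le3u^\theta$, so the difference is at most $Cu^\beta$.
- If $u\ge1$ and $nt>1$, put $w=S_n(t)/(nt)$. Then $|w|\le2u^\theta(nt)^{-1/2}$ and $|(1+w)^\kappa-1|\le C(|w|+|w|^{\max(\kappa,1)})$. So the difference is at most $C(nt)^{\kappa-1/2}u^{\theta\max(\kappa,1)}\le Cu^\beta$.

In every case the difference is at most $C\min(u^\kappa,u^\beta)$.

By the choice of $\tau$, the interval $\{t:2^j\le\tau(t)<2^{j+1}\}$ has $|dg_n|$-measure at most $\eta_j2^{j/r}$, where $\eta_j\to0$ and $\eta_j$ does not depend on $n$. So the contribution of $t\le1/2$ to $n^{1-1/p}|L_n-\mu_n|$ is at most
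$$C\sum_{j\ge0}\eta_j\min\big\{(n2^{-j})^{\kappa-1/r},\ (n2^{-j})^{\beta-1/r}\big\}.$$
The minima decay geometrically as $j$ moves away from $\log_2n$. Hence the sum tends to 0.

(b) By reflection it suffices to treat the left end. By the Hewitt-Savage law, the upper limit is almost surely constant. Suppose that it is less than some finite $K$. Let $\pi_n$ be the conditional probability, given $\xi_1,\dots,\xi_{n-1}$, that $|L_n-d_n|>Kn^{1/p-1}$. By Lévy's conditional Borel-Cantelli lemma, $\sum\pi_n<\infty$ almost surely.

Let $\zeta_n=\min_{i<n}\xi_i$. On $\{\xi_n<\zeta_n\}$ we have
$$L_n-d_n=c_{n1}(g(\xi_n)-e_n)/n,$$
where $e_n$ depends only on $\xi_1,\dots,\xi_{n-1}$. With $K'=K/c$, the event defining $\pi_n$ therefore occurs, for large $n$, whenever $\xi_n<\zeta_n$ and $|g(\xi_n)-e_n|>K'n^{1/r}$.

For $j\ge1$ put $\Delta_j=g(2^{-j-1})-g(2^{-j-2})$. Suppose that $\zeta_n>2^{-j}$ and $2K'n^{1/r}<\Delta_j$. Then $|g-e_n|>K'n^{1/r}$ throughout at least one of the intervals $(0,2^{-j-2}]$ and $[2^{-j-1},2^{-j}]$. So $\pi_n\ge2^{-j-2}$. A sum of distinct powers $2^{-j}$ is at most twice its largest term. Hence, for large $n$,
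$$\pi_n\ge\tfrac18\sum_j2^{-j}\,1\{\zeta_n>2^{-j},\ n<(\Delta_j/2K')^r\}.$$
Summing over $n$, we find that $\sum_jw_j1_{E_j}<\infty$ almost surely, where
$$w_j=\min\{1,\ 2^{-j}(\Delta_j/2K')^r\},\qquad E_j=\Big\{\min_{i\le2^j}\xi_i>2^{-j}\Big\}.$$

Since $P(E_j)\ge1/4$, the partial sum $\sum_{j\le k}w_j1_{E_j}$ is at least $\frac18\sum_{j\le k}w_j$ with probability at least $1/8$. It follows that $\sum w_j<\infty$. Thus $(2^{-j/r}\Delta_j)$ is $r$th power summable. Now
$$2^{-k/r}\big(g(1/4)-g(2^{-k-2})\big)=\sum_{j=1}^k2^{-(k-j)/r}\,2^{-j/r}\Delta_j.$$
Convolution with a geometric sequence preserves $r$th power summability, by Young's inequality if $r\ge1$ and by subadditivity if $r<1$. Hence $\int_0^{1/2}|g|^r<\infty$, a contradiction. □

Now let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$, and let $F_n$ be their empirical distribution function. Put $T(F)=\int_0^1F^{-1}(t)J(t)\,dt$. Taking $g_n=F^{-1}$ and $J_n=J$ in Theorem 2 gives the following.

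**Corollary 3.** *Let $1<p<2$ and $\gamma,\varepsilon<1/p$. Suppose that $J$ satisfies (C1) and that, for all small $t$,*
$$\Big|\int_0^tJ\Big|\ge ct^{1-\gamma},\qquad\Big|\int_{1-t}^1J\Big|\ge ct^{1-\varepsilon}.$$
*Then there are constants $d_n$ with $T(F_n)-d_n=o(n^{(1-p)/p})$ almost surely if and only if*
$$E(X_1^-)^r+E(X_1^+)^s<\infty.$$
*In that case $T(F)$ is finite, and one may take $d_n=T(F)$.* □

**Example 3.** Let $J(t)=t^k$ with $k\ge0$. Bose (1996, Example 4) states the rate under $E|X_1|^p<\infty$. For $1<p<2$, the exact condition is
$$E(X_1^-)^{p/(1+kp)}+E(X_1^+)^p<\infty.$$
So when $k>1-1/p$, the rate can hold although $E|X_1|=\infty$. □

**Example 4.** The proportional hazards premium has the unbounded score $J(t)=a(1-t)^{a-1}$. For $1<p<2$ and $1-1/p<a<1$, the exact condition is
$$E(X_1^-)^p+E(X_1^+)^s<\infty,\qquad 1/s=1/p+a-1.\qquad\square$$

**Remark 1.** For regularly varying scores, root-$n$ asymptotic normality of an L-statistic is decided by the variance of its influence function (Mason and Shorack (1992)). The analogous statement fails for the Marcinkiewicz-Zygmund law.

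Take $J(t)=t^{-\gamma}$. Let $F^{-1}$ be bounded above and equal to $-t^{-1/r}(\log(1/t))^{-a}$ near 0. The influence function is then of order $t^{-1/p}(\log(1/t))^{-a}$ near 0, and it has a finite $p$th moment exactly when $ap>1$. By Corollary 3, the strong law holds exactly when $ar>1$. So a finite $p$th moment of the influence function is not necessary when $0<\gamma<1/p$, and is not sufficient when $\gamma<0$. □
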